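# Near-Optimal Mistake Bounds for Differentially Private Online Learning of Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many mistakes an $(\varepsilon,\delta)$-differentially private online learner of large-margin halfspaces must make against an oblivious adversary. In the setting of Winnow, where features lie in $[-1,1]^d$ and separators have unit $\ell_1$ norm, we give an efficient algorithm that makes
$$\tilde O\Big(\frac{1}{\gamma^2\varepsilon}\Big)+\frac{4|S_{\rm out}|}{\gamma}$$
mistakes. Here $S_{\rm out}$ is any set of rounds and $\gamma$ is the margin of the other rounds. The algorithm is told neither, and its bound is polylogarithmic in the dimension. The best previous efficient bound was $\tilde O(\gamma^{-6}\varepsilon^{-4})$, for separable streams. We prove a matching lower bound for separable streams and extend both bounds to every $\ell_p$ geometry with $p>1$. We also obtain the minimax regret $\tilde\Theta(\sqrt{T/\varepsilon})$ for private high-dimensional linear prediction with convex Lipschitz losses against the $\ell_1$ ball.

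## 1 Introduction

We study online learning of halfspaces when the whole sequence of published hypotheses must be differentially private (DP). Without privacy, Winnow (Littlestone, 1988) learns a halfspace of margin $\gamma$ with $O(\gamma^{-2}\log d)$ mistakes. The logarithmic dependence on $d$ makes it the standard method when most features are irrelevant. Bun and Fang (2026) recently gave a private Winnow with $\tilde O(\gamma^{-6}\varepsilon^{-4})$ mistakes. This leaves a polynomial gap, in both parameters, to the natural target $\gamma^{-2}\varepsilon^{-1}$.

A rough calculation shows the obstacle. Winnow with step size $\eta$ makes about $1/(\eta\gamma)$ mistakes, so the target requires $\eta\approx\varepsilon\gamma$. Publishing one coordinate sampled from the weights costs about $\eta$ in privacy, so we can afford about $\gamma^{-2}$ samples in total. A *single* hypothesis accurate to within $\gamma$ already takes that many samples, and the hypothesis must be refreshed about $\gamma^{-2}$ times.

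For batch learning with Euclidean margins, Wang, Zhu and Wang (2025) showed that $\tilde O(1/(\gamma^2\varepsilon)+|S_{\rm out}|/\gamma)$ training errors are achievable. They compare the learner with a separator of the inliers alone and charge for each outlier separately. Their random sketch only has to preserve margins on one fixed dataset. This suggests a question:

*Can an efficient private online learner match this batch guarantee, even in the geometry of Winnow?*

We show that it can.

**Table 1.** Mistakes on a fixed stream in $\{\pm1\}^d$ with margin $\gamma$. Polylogarithmic factors are omitted.

| Source | Privacy | Mistakes | Polynomial time? |
|---|---|---|---|
| Bun and Fang (2026) | approximate | $\gamma^{-6}\varepsilon^{-4}$ | ✓ |
| Asi et al. (2023), run on a cover | approximate | $\gamma^{-3}\varepsilon^{-1}$ | ✗ |
| Theorem 4.1(1) | approximate | $\gamma^{-2}\varepsilon^{-1}$ | ✓ |
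| Theorem 4.1(2) | pure | $\gamma^{-3}\varepsilon^{-1}$ | ✓ |
| Lower bound, Theorem 4.3 | either | $\gamma^{-2}\varepsilon^{-1}$ | any running time |

### 1.1 Our Contribution

**A near-optimal private Winnow.** Our algorithm attains the optimal mistake bound up to logarithms. It needs neither separability nor knowledge of the margin. Combined with a random feature map, it is also near-optimal for every $\ell_p$ margin.

**Exponential weights with small dyadic variation.** We discount past updates on a fixed dyadic schedule. The usual regret bound survives and gains a negative term, which measures the squared movement of the weights at all time scales (Lemma 6.1). This lets us publish the whole trajectory at nearly the privacy cost of one hypothesis.

### 1.2 Related Work

**Private learning with margins.** Nguyen et al. (2020) and Bassily et al. (2022) obtain dimension-free batch bounds through random projections. Our use of inliers, outliers and oblivious sketches follows Wang et al. (2025). Non-private mistake bounds for inseparable data are classical (Freund and Schapire, 1999; Gentile, 2003). For generalized linear losses in the $\ell_1$ setting, Bassily et al. (2021) obtain batch excess risk $\tilde O(1/\sqrt{n\varepsilon})$. Corollary 4.4 is its online counterpart.

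**Private online learning.** Asi et al. (2023) give $\tilde O(\log^{3/2}N/\varepsilon)$ mistakes for $N$ experts of which one is perfect. Taking as experts all majorities of $O(\gamma^{-2}\log T)$ literals gives the second row of Table 1. Li and Ye (2026) treat experts with small loss. Golowich and Livni (2021) and Sanyal (2026) study general Littlestone classes. Bounds for general private online convex optimization grow polynomially with the dimension (Thakurta and Smith, 2013; Asi et al., 2024).

**Techniques.** Delaying updates with the sparse vector technique and publishing samples of exponential weights follows Asi et al. (2023) and Bun and Fang (2026). The dyadic decomposition comes from private counting (Dwork et al., 2010; Chan et al., 2011). It applies directly to the Perceptron, whose weights are sums of examples, but Winnow's weights are nonlinear in the examples.

Spending fewer samples on smaller increments is the principle of multilevel Monte Carlo (Giles, 2008) and of difference estimators (Woodruff and Zhou, 2021). Our discounting can be read as a nested form of Lookahead (Zhang et al., 2019). Negative movement terms for *consecutive* iterates appear in Syrgkanis et al. (2015).

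## 2 Preliminary

**Symbols and notations.** We write $(a)_+=\max\{a,0\}$, and $\mathrm{Lap}(s)$ for Laplace noise of scale $s$. The notation $\tilde O$ hides polylogarithmic factors in $d,T,1/\beta,1/\delta$, where $\beta$ is the failure probability. For $\mathbf x\in\mathbb R^d$, let $\bar{\mathbf x}=(\mathbf x,-\mathbf x)$. For $\theta\in\mathbb R^{2d}$, define
$$\Psi(\theta)=\ln\Big(\frac1{2d}\sum_i e^{\theta_i}\Big),\qquad \pi(\theta)=\nabla\Psi(\theta),$$
so $\pi(\theta)$ is the softmax distribution. For an integer $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $k^-=k-2^{\nu(k)}$.

**Differential privacy.** Two streams of length $T$ are neighbors if they differ in one record.

**Definition 2.1.** An online learner $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $S,S'$ and every measurable set $E$ of hypothesis sequences,
$$\mathbb P(\mathcal M(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in E)+\delta .$$

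**Margin.** Let $p\in(1,\infty]$ and $1/p+1/q=1$. The margin of a nonempty collection $S'$ of labeled examples is
$$\gamma_p(S')=\max_{\|\mathbf u\|_q\le1}\ \min_{(\mathbf x,y)\in S'}y\langle\mathbf u,\mathbf x\rangle .$$
Winnow corresponds to $p=\infty$ and the Perceptron to $p=2$.

## 3 Settings

**Problem setup.** In round $t\le T$, the learner publishes a hypothesis $h_t:\mathbb R^d\to\mathbb R$. It then receives $(\mathbf x_t,y_t)$ with $\|\mathbf x_t\|_p\le1$ and $y_t\in\{\pm1\}$. Round $t$ is a mistake if $y_th_t(\mathbf x_t)\le0$, and $M$ is the number of mistakes. Unless stated otherwise, $p=\infty$ and $h_t=\langle\mathbf w_t,\cdot\rangle$.

**Feedback and regret.** We treat a slightly more general problem. A record is a pair $(\mathbf x_t,\phi_t)$ with $\phi_t:\mathbb R\to[-1,1]$ measurable, and the feedback is $g_t=\phi_t(\langle\mathbf w_t,\mathbf x_t\rangle)$. Define
$$\mathrm{Reg}=\max_{\|\mathbf u\|_1\le1}\sum_t g_t\langle\mathbf u-\mathbf w_t,\mathbf x_t\rangle,\qquad G=\sum_t|g_t| .$$
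Classification is the case $\phi_t(a)=y_t\mathbf 1\{y_ta\le0\}$, where $G=M$.

**Assumptions.** The stream is arbitrary but fixed in advance. Privacy is required on all streams, separable or not. Throughout, $\varepsilon\in(0,1]$, $\delta\in[0,1)$, $\beta\in(0,1)$, and
$$L=\lceil\log_2(8dT/\beta)\rceil .$$

## 4 Main Result

**Theorem 4.1.** *The algorithm $\mathcal W$ (Algorithm 2) is efficient and $(\varepsilon,\delta)$-DP. On every stream $S$, with probability at least $1-\beta$, the following holds for all $S_{\rm out}\subsetneq S$ with $\gamma:=\gamma_\infty(S\setminus S_{\rm out})>0$.*

1. *If $\delta>0$, then* $\displaystyle M\le\frac{4|S_{\rm out}|}{\gamma}+O\Big(\frac{L^{7/2}\sqrt{\ln(e/\delta)}}{\gamma^2\varepsilon}\Big)$.
2. *If $\delta=0$, then* $\displaystyle M\le\frac{4|S_{\rm out}|}{\gamma}+O\Big(\frac{L^{6}}{\gamma^3\varepsilon}\Big)$.

For example, take a halfspace on $\{\pm1\}^d$ whose linear form never vanishes and has integer weights of $\ell_1$ norm $W$. Its margin is at least $1/W$, so the mistake bound drops from $\tilde O(W^6/\varepsilon^4)$ to $\tilde O(W^2/\varepsilon)$.

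The other geometries reduce to this one. Write $\kappa=\max\{2,q\}$.

**Theorem 4.2.** *Fix $p\in(1,\infty)$ and let $\delta>0$. There is an efficient $(\varepsilon,\delta)$-DP learner such that, on every stream, with probability at least $1-\beta$,*
$$M\le\min_{\substack{S_{\rm out}\subsetneq S\\ \gamma:=\gamma_p(S\setminus S_{\rm out})>0}}\ \Big[\frac{8|S_{\rm out}|}{\gamma}+\tilde O\Big(\frac1{\gamma^{\kappa}\varepsilon}\Big)\Big].$$
*Its hypotheses are halfspaces over a public feature map. The hidden factors may depend on $p$. For $p=2$ they do not depend on $d$.*

**Theorem 4.3.** *Let $p\in(1,\infty]$, $\gamma\in(0,1]$, $d\ge\gamma^{-\kappa}$ and $\delta\le\varepsilon/6$. For every $(\varepsilon,\delta)$-DP learner, with arbitrary hypotheses, some stream with $\gamma_p(S)\ge\gamma$ forces*
$$\mathbb E[M]=\Omega\big(\min\{T,\ \gamma^{-\kappa}\varepsilon^{-1}\}\big).$$

The same algorithm handles real-valued prediction. Its vectors $\mathbf w_t$ need not lie in the unit ball.

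**Corollary 4.4.** *Let $\delta>0$ and $T\ge1/\varepsilon$. Suppose record $t$ consists of $\mathbf x_t\in[-1,1]^d$ and a convex $1$-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. With probability at least $1-\beta$, $\mathcal W$ achieves*
$$\sum_t\ell_t(\langle\mathbf w_t,\mathbf x_t\rangle)-\min_{\|\mathbf u\|_1\le1}\sum_t\ell_t(\langle\mathbf u,\mathbf x_t\rangle)\le\tilde O\big(\sqrt{T/\varepsilon}\big).$$
*If $d\ge\varepsilon T$ and $\delta\le\varepsilon/6$, every $(\varepsilon,\delta)$-DP learner has worst-case expected regret $\Omega(\sqrt{T/\varepsilon})$.*

Section 6 derives Theorem 4.1 from lemmas proved in Appendices B–D. Appendix E proves Theorem 4.2, and Appendix F proves the remaining two statements.

## 5 Algorithms

The algorithm has two components: hidden exponential weights, and a sketch that publishes their increments.

### 5.1 Base Algorithm: Dyadically Discounted Weights

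Let $\lambda=1-1/(2L)$. Given vectors $Z_1,Z_2,\ldots\in\mathbb R^{2d}$ and a step size $\eta>0$, set $\theta_0=0$ and
$$\zeta_k=\eta\,\lambda^{\nu(k)+1}\sum_{l=k^-+1}^{k}Z_l,\qquad\theta_k=\theta_{k^-}+\zeta_k .\tag{1}$$
Write $\pi_k=\pi(\theta_k)$. With $\lambda=1$, this would be ordinary exponential weights. Here a block of updates is shrunk by $\lambda$ each time it merges into a block twice as long.

### 5.2 Sketching an Increment

> **Algorithm 1:** $\mathrm{Sketch}(\theta,\zeta,\tau)$, for $\tau\in(0,1]$
>
> Let $\Delta=\pi(\theta+\zeta)-\pi(\theta)$, $\ r=\|\Delta\|_1$, and $\omega=\frac12(\pi(\theta+\zeta)+\pi(\theta))$.
>
> 1. Release $\rho=\log_2(r+\tau)+\mathrm{Lap}(1/L)$. Let $\hat r$ be $2^{\rho+1}$ clipped to $[\tau,2]$.
> 2. Let $R=\max\{r,\hat r\}$ and $m=\lceil L\hat r^2/\tau^2\rceil$. Release $m$ independent pairs $(i_l,\sigma_l)\in[2d]\times\{\pm1\}$ drawn from
> $$P(i,\sigma)=\frac{(\sigma\Delta_i)_++(R-r/2)\,\omega_i}{2R}.$$
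> 3. Return $\hat\Delta=\frac{2\hat r}{m}\sum_{l=1}^m\sigma_l\mathbf e_{i_l}$.

The numerators sum to $r+2(R-r/2)=2R$, so $P$ is a distribution. The terms in $\omega$ cancel in the mean, which gives $\mathbb E[\hat\Delta\mid\rho]=(\hat r/R)\Delta$. Their role is to keep $\ln P$ stable when $\Delta_i$ is near zero. The output $\hat\Delta$ is a function of the released values alone.

### 5.3 Construction of the Main Algorithm

The algorithm runs in epochs. An epoch has at most $K$ batches, and the hypothesis is constant within a batch. The *weight* of a batch is the sum of $|g_t|$ over its rounds. Its target value is
$$b_K=\begin{cases}2400\,L^{3/2}\sqrt{\ln(e/\delta)}/\varepsilon&\text{if }\delta>0,\\ 65000\,L^3\sqrt K/\varepsilon&\text{if }\delta=0.\end{cases}$$

> **Algorithm 2:** $\mathcal W(T,\varepsilon,\delta,\beta)$
>
> Set $K=1$. Repeat the following epoch, stopping when the stream ends.
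>
> **Initialize:** $b=b_K$, $\ \tau=K^{-1/2}$, $\ \eta=\tau/b$, $\ \theta_0=0$, $\ \hat\pi_0=\pi(0)$.
>
> **For** $k=1,\dots,K$:
>
> 1. Draw $\xi\sim\mathrm{Lap}(b/(8L))$. In each round of batch $k$, publish the vector $\mathbf w$ defined by $\langle\mathbf w,\mathbf x\rangle=\langle\hat\pi_{k-1},\bar{\mathbf x}\rangle$. After each round, close the batch if its weight plus fresh $\mathrm{Lap}(b/(4L))$ noise is at least $b+\xi$.
> 2. If $k=K$, the epoch is *complete*. Double $K$ and start a new epoch.
> 3. Let $Z_k=\sum_{t\in\text{batch }k}g_t\bar{\mathbf x}_t$. Compute $\zeta_k$ and $\theta_k$ by (1).
> 4. Run line 1 of $\mathrm{Sketch}(\theta_{k^-},\zeta_k,\tau)$ to get $\hat r_k$. If $\sum_{l\le k}\hat r_l^2>1600L^2$, the epoch is *aborted*. Start a new epoch with the same $K$.
> 5. Finish the sketch and set $\hat\pi_k=\hat\pi_{k^-}+\hat\Delta_k$.

Line 4 caps the number of released samples on every stream. The analysis shows that aborted epochs add no regret.

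Every batch contains a round, so $K\le2T$ and $\log_2K+1\le L$. With stored prefix sums, each round takes $O(d)$ real operations and $O(d)$ Laplace or binomial draws, because a sketch needs only the counts of its samples.

## 6 Proof Sketch

### 6.1 Regret Pays for Movement

**Lemma 6.1.** *Let $K=2^h$ with $h+1\le L$. For all $Z_1,\dots,Z_K$ and every probability vector $\mathbf v\in\mathbb R^{2d}$, the iterates (1) satisfy*
$$\eta\sum_{k=1}^K\langle\mathbf v-\pi_{k-1},Z_k\rangle\le2\ln(2d)+\frac{\eta^2}2\sum_{k=1}^K\|Z_k\|_\infty^2-\frac1{4L}\sum_{k=1}^K\|\pi_k-\pi_{k^-}\|_1^2 .$$

Each shrinking step gains a Jensen gap in $\Psi$, and this gap dominates the squared movement of the weights. At the root of the dyadic tree, all updates have been shrunk equally often, so the left side is the ordinary unweighted regret. The proof is in Appendix B.

### 6.2 Privacy of the Trajectory

A record affects a sketch in one of two ways. It may lie inside the block $(k^-,k]$, which happens for at most $L$ values of $k$. Or it may precede the block, and then it moves both endpoints together.

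**Lemma 6.2.** *Fix $\hat r\in[\tau,2]$ in Algorithm 1, and let $\|\mathbf v\|_\infty\le a$.*

- *(Before the block.) Replacing $\theta$ by $\theta+\mathbf v$ changes $\log_2(r+\tau)$ by at most $5a$, and each $\ln P(i,\sigma)$ by at most $10a$.*
- *(Inside the block.) Replacing $\zeta$ by $\zeta+\mathbf v$ changes these quantities by at most $3a/\tau$ and $16a/\hat r$, respectively.*

The number of samples is proportional to $\hat r^2$. In the second case, this cancels the squared sensitivity. In the first case, the total cost is proportional to $\sum_k\hat r_k^2$, which line 4 caps. Appendix C proves Lemma 6.2 and the following consequence.

**Lemma 6.3.** *$\mathcal W$ is $(\varepsilon,\delta)$-DP.*

### 6.3 Adapting to Inliers and Outliers

Lemma 6.1 bounds the regret of an epoch by $12Lb\sqrt K$, and by zero if the epoch is aborted. Summing over the doubling values of $K$ gives the next theorem (Appendix D).

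**Theorem 6.4.** *With probability at least $1-\beta$,*
$$\mathrm{Reg}\le\begin{cases}O\big(Lb_1+L\sqrt{b_1G}\big)&\text{if }\delta>0,\\ O\big(Lb_1+Lb_1^{1/3}G^{2/3}\big)&\text{if }\delta=0.\end{cases}$$

*Proof of Theorem 4.1.* Privacy is Lemma 6.3. Let $\mathbf u$ attain the margin $\gamma\le1$ on $S\setminus S_{\rm out}$. On a mistake, $-y_t\langle\mathbf w_t,\mathbf x_t\rangle\ge0$. Also, $y_t\langle\mathbf u,\mathbf x_t\rangle$ is at least $\gamma$ on inliers and at least $-1$ on outliers. Hence
$$\mathrm{Reg}\ \ge\sum_{t\text{ a mistake}}y_t\langle\mathbf u,\mathbf x_t\rangle\ \ge\ \gamma M-2|S_{\rm out}| .\tag{2}$$
Apply Theorem 6.4 with $G=M$. By Young's inequality, $\mathrm{Reg}$ is at most $\gamma M/2+O(L^2b_1/\gamma)$ if $\delta>0$, and at most $\gamma M/2+O(L^3b_1/\gamma^2)$ if $\delta=0$. Rearranging gives both bounds. The event in Theorem 6.4 does not depend on $S_{\rm out}$, so they hold for all choices at once. ∎

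## 7 Discussion

### 7.1 More General Streams

The utility proof uses obliviousness only to ensure that each sketch is accurate on the vectors $\mathbf x_t$. Theorem 6.4 therefore remains true when the labels or losses are chosen adaptively. It does not cover arbitrary adaptively chosen features.

### 7.2 Further Improvements and Future Directions

We have not optimized constants or logarithms. The outlier term has the same order as in the non-private analysis of Winnow, and we do not claim that it is optimal. Under pure privacy, a factor $1/\gamma$ separates our upper and lower bounds.

**Question 7.1.** Is there an $\varepsilon$-DP online learner, efficient or not, that makes $\tilde O(1/(\gamma^2\varepsilon))$ mistakes on streams of margin $\gamma$?

## A Auxiliary Lemmas

**Fact A.1** (Dwork and Roth, 2014, Theorem 3.23). Add $\mathrm{Lap}(2/\varepsilon_0)$ to a threshold, and independent $\mathrm{Lap}(4/\varepsilon_0)$ noise to each of a sequence of sensitivity-one queries. Reporting the first query that reaches the threshold, or that none does, is $\varepsilon_0$-DP.

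**Fact A.2** (Bun and Steinke, 2016, Proposition 3.3). If $X=\ln(dQ/dQ')$ satisfies $|X|\le\alpha$, then $\mathbb E_Q[e^{sX}]\le e^{s(s+1)\alpha^2/2}$ for all $s>0$.

**Fact A.3** (Achlioptas, 2003, with polarization). Let $V\subset\mathbb R^d$ be finite and $\alpha\in(0,1)$. Let $\Phi\in\{\pm1\}^{N\times d}$ be uniform, where $N\ge C\alpha^{-2}\ln(2|V|/\beta)$ for a universal constant $C$. With probability at least $1-\beta$, all $\mathbf v,\mathbf v'\in V$ satisfy
$$\big|N^{-1}\langle\Phi\mathbf v,\Phi\mathbf v'\rangle-\langle\mathbf v,\mathbf v'\rangle\big|\le\alpha\|\mathbf v\|_2\|\mathbf v'\|_2 .$$

## B Proof of Lemma 6.1

**One shrinking step.** Fix $\theta,\mathbf z\in\mathbb R^{2d}$ and let $\pi'=\pi(\theta+\lambda\mathbf z)$. Convexity and the definition of relative entropy give
$$\begin{aligned}\Psi(\theta+\mathbf z)&\ge\Psi(\theta+\lambda\mathbf z)+(1-\lambda)\langle\pi',\mathbf z\rangle,\\ \Psi(\theta)&=\Psi(\theta+\lambda\mathbf z)-\lambda\langle\pi',\mathbf z\rangle+\mathrm{KL}(\pi'\,\|\,\pi(\theta)).\end{aligned}$$
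Average these with weights $\lambda$ and $1-\lambda$, and apply Pinsker's inequality:
$$\Psi(\theta+\lambda\mathbf z)-\Psi(\theta)\le\lambda\big[\Psi(\theta+\mathbf z)-\Psi(\theta)\big]-\frac1{4L}\|\pi(\theta+\lambda\mathbf z)-\pi(\theta)\|_1^2 .\tag{3}$$

**Summing over the tree.** Consider a dyadic interval $I=(s,s+2^j]\subseteq(0,K]$, where $2^j$ divides $s$. Define
$$\zeta_I=\eta\lambda^{j+1}\sum_{l\in I}Z_l,\qquad A_I=\frac{\Psi(\theta_s+\zeta_I)-\Psi(\theta_s)}{\lambda^{j+1}},\qquad r_I=\|\pi(\theta_s+\zeta_I)-\pi(\theta_s)\|_1 .$$

If $j\ge1$, let $I_1,I_2$ be the halves of $I$, and let $n=s+2^{j-1}$ be its midpoint. Then $n^-=s$, so $\theta_n=\theta_s+\zeta_{I_1}$. Also $\zeta_I=\lambda(\zeta_{I_1}+\zeta_{I_2})$. Apply (3) with $\theta=\theta_s$ and $\mathbf z=\zeta_{I_1}+\zeta_{I_2}$, and divide by $\lambda^{j+1}\le1$:
$$A_I\le A_{I_1}+A_{I_2}-\frac{r_I^2}{4L}.$$
If $I=(k-1,k]$, apply (3) with $\theta=\theta_{k-1}$ and $\mathbf z=\eta Z_k$, followed by Hoeffding's lemma:
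$$A_I\le\eta\langle\pi_{k-1},Z_k\rangle+\frac{\eta^2}2\|Z_k\|_\infty^2-\frac{r_I^2}{4L}.$$
Adding over all dyadic intervals yields
$$A_{(0,K]}\le\sum_k\Big(\eta\langle\pi_{k-1},Z_k\rangle+\frac{\eta^2}2\|Z_k\|_\infty^2\Big)-\frac1{4L}\sum_Ir_I^2 .$$

The intervals $(k^-,k]$ are distinct and dyadic, and $r_{(k^-,k]}=\|\pi_k-\pi_{k^-}\|_1$. Finally, $\Psi(0)=0$, $\ \Psi(\theta)\ge\langle\mathbf v,\theta\rangle-\ln(2d)$, and $\lambda^{h+1}\ge1-\frac{h+1}{2L}\ge\frac12$. Therefore
$$A_{(0,K]}\ge\eta\sum_k\langle\mathbf v,Z_k\rangle-2\ln(2d),$$
which completes the proof. ∎

## C Privacy Analysis

### C.1 Proof of Lemma 6.2

Move the perturbed argument along $s\mathbf v$ for $s\in[0,1]$, and let a dot denote $d/ds$. All quantities below are Lipschitz in $s$, so it suffices to bound their derivatives almost everywhere. Put
$$c=R-r/2=\max\{r/2,\ \hat r-r/2\},\qquad U=(\sigma\Delta_i)_++c\,\omega_i .$$
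Then $P(i,\sigma)=U/(2R)$. We use $c\ge\max\{r,\hat r\}/2$, $\ |\dot c|\le|\dot r|/2$ and $|\dot R|\le|\dot r|$.

A softmax $\pi$ whose argument moves in direction $\mathbf v$ has $\dot\pi_i=\pi_i(v_i-\langle\pi,\mathbf v\rangle)$. So $|\dot\omega_i|\le2a\omega_i$ in both cases.

**Before the block.** The two endpoints are $\omega\pm\Delta/2$, and both move. Subtracting their derivatives gives
$$\dot\Delta_i=\Delta_i\big(v_i-\langle\omega,\mathbf v\rangle\big)-\omega_i\langle\Delta,\mathbf v\rangle .$$
Thus $|\dot\Delta_i|\le2a|\Delta_i|+ar\omega_i$, and summing gives $|\dot r|\le3ar$. The derivative of $\log_2(r+\tau)$ is then at most $3a/\ln2\le5a$ in absolute value. Since $r\le2c$,
$$|\dot U|\le\big[2a(\sigma\Delta_i)_++2ac\,\omega_i\big]+3ac\,\omega_i+2ac\,\omega_i\le7aU .$$
Together with $|\dot R|\le3aR$, this bounds the derivative of $\ln P$ by $10a$.

**Inside the block.** Only $\pi(\theta+\zeta)$ moves, and it is at most $2\omega$ coordinatewise. Hence $|\dot\Delta_i|\le4a\omega_i$ and $|\dot r|\le2a$. The derivative of $\log_2(r+\tau)$ is at most $2a/(\tau\ln2)\le3a/\tau$ in absolute value. Moreover, $|\dot U|\le5a\omega_i+2ac\,\omega_i$ and $U\ge c\,\omega_i$. Using $\hat r\le2$,
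$$\Big|\frac d{ds}\ln P\Big|\le\frac{10a}{\hat r}+2a+\frac{2a}{\hat r}\le\frac{16a}{\hat r}.\qquad∎$$

### C.2 Proof of Lemma 6.3

The *transcript* lists, in order, the closing times of the batches and all values released by Algorithm 1. It determines the epochs and the hypotheses, so it suffices to show that the transcript is private.

Fix streams that differ only in round $t^*$. The privacy loss of a transcript is the sum, over its entries, of the log-likelihood ratios conditional on the earlier entries. Given a common prefix, both runs have published the same hypotheses. So $g_t\bar{\mathbf x}_t$ agrees between them for $t\ne t^*$, and differs by at most $2$ in $\ell_\infty$ for $t=t^*$.

**Closing times.** Each batch uses fresh noise and a fixed hypothesis. If the realized batch does not contain $t^*$, its outcome has the same conditional probability under both streams. For the one batch that contains $t^*$, Fact A.1 applies. Closing times therefore contribute at most $16L/b$ to the loss.

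**Sketches.** Only the epoch containing $t^*$ contributes. Suppose $t^*$ lies in its batch $k^*$. Sketches with $k<k^*$ have identical inputs. For $k\ge k^*$ there are two cases.

- If $k^*\le k^-$, then $\zeta_k$ is unchanged. Unrolling (1) shows that $Z_{k^*}$ occurs once in $\theta_{k^-}$, with coefficient at most $\eta$.
- If $k^*\in(k^-,k]$, then $\theta_{k^-}$ is unchanged, and $Z_{k^*}$ has coefficient at most $\eta$ in $\zeta_k$. There is at most one such $k$ for each dyadic length, so at most $L$ in all.

Apply Lemma 6.2 with $a=2\eta=2\tau/b$. Sketch $k$ draws at most $2L\hat r_k^2/\tau^2$ samples. By line 4 of Algorithm 2, the epoch draws at most $3200L^3/\tau^2$ samples in total. So each released value has absolute log-likelihood ratio at most the number $\alpha$ in the following table, and $\alpha$ is determined by the earlier entries.

| Value | $\alpha$ | Number, at most | $\sum\alpha^2$, at most | $\sum\alpha$, at most |
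|---|---|---|---|---|
| radius, before | $10L\tau/b$ | $\tau^{-2}$ | $100L^2/b^2$ | $10L/(\tau b)$ |
| radius, inside | $6L/b$ | $L$ | $36L^3/b^2$ | $6L^2/b$ |
| sample, before | $20\tau/b$ | $3200L^3/\tau^2$ | $1.28\cdot10^6L^3/b^2$ | $64000L^3/(\tau b)$ |
| sample, inside | $32\tau/(b\hat r_k)$ | $2L\hat r_k^2/\tau^2$ in each of $L$ sketches | $2048L^2/b^2$ | $128L^2/(\tau b)$ |

These bounds hold for every transcript.

If $\delta=0$, the total loss, including closing times, is at most $65000L^3/(\tau b)=\varepsilon$.

If $\delta>0$, then $\sum\alpha^2\le\mu^2$, where
$$\mu=\frac{1200L^{3/2}}b=\frac{\varepsilon}{2\sqrt{\ln(e/\delta)}} .$$
Let $X_j$ be the loss of the $j$-th sketch entry and $\alpha_j$ its bound. By Fact A.2, the running products of $\exp(sX_j-s(s+1)\alpha_j^2/2)$ form a supermartingale. Hence $\mathbb E\exp(s\sum_jX_j)\le e^{s(s+1)\mu^2/2}$. Apply Markov's inequality with $s=\sqrt{2\ln(1/\delta)}/\mu$. Except with probability $\delta$, the total loss is at most
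$$\frac{16L}b+\frac{\mu^2}2+\mu\sqrt{2\ln(1/\delta)}\le\Big(\frac1{150}+\frac18+\frac1{\sqrt2}\Big)\varepsilon<\varepsilon .$$
This implies $(\varepsilon,\delta)$-DP. ∎

## D Proof of Theorem 6.4

**A good event.** The algorithm draws at most $3T$ Laplace variables. Each exceeds $L$ times its scale in absolute value with probability $e^{-L}$.

Next, condition on the history up to line 2 of a sketch, and fix $t\le T$. The vector $\bar{\mathbf x}_t$ is deterministic, so $\langle\hat\Delta,\bar{\mathbf x}_t\rangle$ is an average of $m$ independent terms in $[-2\hat r,2\hat r]$. By Hoeffding's inequality,
$$\mathbb P\Big(\big|\langle\hat\Delta-(\hat r/R)\Delta,\ \bar{\mathbf x}_t\rangle\big|>4\tau\Big)\le2e^{-2m\tau^2/\hat r^2}\le2e^{-2L}.$$
There are at most $T$ sketches. With probability at least $1-3Te^{-L}-2T^2e^{-2L}\ge1-\beta$, none of these deviations occurs. On this event, three statements hold.

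(a) Every closed batch has weight at least $b/2$. Every batch has weight at most $11b/8+1\le2b$, since it was still open before its last round.

(b) With $r_k=\|\pi_k-\pi_{k^-}\|_1$, every released radius satisfies $r_k\le\hat r_k\le4(r_k+\tau)$. In particular, $R=\hat r$ in every sketch.

(c) For every published $\hat\pi_k$ and every $t$, we have $|\langle\hat\pi_k-\pi_k,\bar{\mathbf x}_t\rangle|\le4L\tau$. Indeed, the chain $k,k^-,(k^-)^-,\dots$ reaches $0$ within $L$ steps, and each step adds error at most $4\tau$.

**One epoch.** Fix $\mathbf u$ with $\|\mathbf u\|_1\le1$. There is a probability vector $\mathbf v\in\mathbb R^{2d}$ with $\langle\mathbf v,\bar{\mathbf x}\rangle=\langle\mathbf u,\mathbf x\rangle$ for all $\mathbf x$. Define $Z_k$ for every batch of the epoch, including the last one, and pad with zeros to length $K$. Padding does not change the earlier iterates.

By (a), $\frac{\eta^2}2\sum_k\|Z_k\|_\infty^2\le2$. By (a) and (c), playing $\hat\pi_{k-1}$ in place of $\pi_{k-1}$ adds at most $2bK\cdot4L\tau=8L/\eta$ to the regret. Since $\ln(2d)\le L$, Lemma 6.1 gives
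$$\sum_{t\in\text{epoch}}g_t\langle\mathbf u-\mathbf w_t,\mathbf x_t\rangle\le b\sqrt K\Big(12L-\frac1{4L}\sum_kr_k^2\Big),\tag{4}$$
where the last sum runs over the released radii.

If the epoch is aborted, then (b) and $K\tau^2=1$ imply
$$1600L^2<\sum_k\hat r_k^2\le32\Big(\sum_kr_k^2+1\Big).$$
So $\sum_kr_k^2\ge48L^2$, and the right side of (4) is nonpositive.

**All epochs.** Let $K^*$ be the final value of $K$. There is exactly one complete epoch for each power of two below $K^*$. All other epochs are aborted, except possibly the last. Therefore
$$\mathrm{Reg}\le12L\sum_{K\in\{1,2,4,\dots,K^*\}}b_K\sqrt K .$$

If $\delta>0$, then $b_K=b_1$ and this bound is $O(Lb_1\sqrt{K^*})$. By (a), the complete epochs give $G\ge(K^*-1)b_1/2$. The first case follows.

If $\delta=0$, then $b_K=b_1\sqrt K$ and the bound is $O(Lb_1K^*)$. Either $K^*=1$, or the last complete epoch gives $G\ge\frac12b_1(K^*/2)^{3/2}$. The second case follows. ∎

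## E Proof of Theorem 4.2

Fix a set $S_{\rm out}$ that minimizes the claimed bound, with margin $\gamma$ and separator $\mathbf u$, where $\|\mathbf u\|_q\le1$. These depend only on the stream. As in Wang et al. (2025), the random projection has to work for this one choice, so no union bound over subsets is needed.

**Splitting by rank.** We use the standard dyadic decomposition of a vector. Let $J=\lfloor\log_2d\rfloor+1$. For $0\le i<J$, let $\mathbf x^{(i)}$ keep the coordinates of $\mathbf x$ whose rank by decreasing absolute value lies in $[2^i,2^{i+1})$, with ties broken by index. If $\|\mathbf x\|_p\le1$, then $\mathbf x^{(i)}$ has at most $2^i$ nonzero entries, each of size at most $2^{-i/p}$. Thus
$$f_i(\mathbf x)=2^{i/p}\mathbf x^{(i)},\qquad f_i'(\mathbf x)=2^{i(1/p-1/2)}\mathbf x^{(i)}$$
satisfy $\|f_i(\mathbf x)\|_\infty\le1$ and $\|f_i'(\mathbf x)\|_2\le1$.

Split $\mathbf u$ in the same way. Each of the $J^2$ terms $\langle\mathbf u^{(j)},\mathbf x^{(i)}\rangle$ has three properties:

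1. It is linear in $f_i(\mathbf x)$, with coefficients of $\ell_1$ norm at most $2^{(j-i)/p}$.
2. It is linear in $f'_i(\mathbf x)$, with coefficients of $\ell_2$ norm at most $2^{(j-i)(1/2-1/q)}$.
3. Its absolute value is at most $\|\mathbf u^{(j)}\|_\infty\|\mathbf x^{(i)}\|_1\le2^{(i-j)/q}$.

If $p\ge2$, use property 1 for $j\le i$ and property 2 for $j>i$. All coefficient norms are then at most $1$.

If $p<2$, discard the terms with $2^{(i-j)/q}\le\gamma/(4J^2)$ and use property 2 for the rest. Their coefficient norms are at most $(4J^2/\gamma)^{q/2-1}$.

In both cases, put $\Lambda=J^2(4J^2/\gamma)^{\kappa/2-1}$. We obtain vectors $\mathbf a_i,\mathbf v_i$ with $\sum_i(\|\mathbf a_i\|_1+\|\mathbf v_i\|_2)\le\Lambda$ such that, whenever $\|\mathbf x\|_p\le1$,
$$\Big|\langle\mathbf u,\mathbf x\rangle-\sum_i\big(\langle\mathbf a_i,f_i(\mathbf x)\rangle+\langle\mathbf v_i,f'_i(\mathbf x)\rangle\big)\Big|\le\frac\gamma4 .\tag{5}$$
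Note that $\Lambda^2/\gamma^2=\tilde O(\gamma^{-\kappa})$. We may assume $\Lambda/\gamma\le\sqrt T$, since otherwise the claim follows from $M\le T$.

**The learner.** Draw $\Phi$ as in Fact A.3 for $J(T+1)$ vectors, distortion $1/(4\sqrt T)$ and failure probability $\beta/3$. It has $N=\tilde O(T)$ rows. Let $B=\sqrt{2\ln(6NJT/\beta)}$ and
$$\psi(\mathbf x)=\big(f_i(\mathbf x),\ \mathrm{clip}_{[-1,1]}(\Phi f_i'(\mathbf x)/B)\big)_{0\le i<J}.$$
Run $\mathcal W$ on the examples $(\psi(\mathbf x_t),y_t)$ with failure probability $\beta/3$. The map $\psi$ is independent of the data and of $\gamma$, so the learner is $(\varepsilon,\delta)$-DP. It runs in polynomial time.

**Utility.** By Hoeffding's inequality, no coordinate is clipped on the stream, except with probability $\beta/3$. Apply Fact A.3 to the vectors $\mathbf v_i$ and $f'_i(\mathbf x_t)$, and set $\mathbf u'=(\mathbf a_i,\ B\Phi\mathbf v_i/N)_i$. Then
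$$\|B\Phi\mathbf v_i/N\|_1\le B\|\Phi\mathbf v_i\|_2/\sqrt N\le2B\|\mathbf v_i\|_2,$$
so $\|\mathbf u'\|_1\le2B\Lambda$. The projection adds at most $\Lambda/(4\sqrt T)\le\gamma/4$ to the error in (5). Hence $|\langle\mathbf u',\psi(\mathbf x_t)\rangle-\langle\mathbf u,\mathbf x_t\rangle|\le\gamma/2$ for every $t$.

Repeating (2) with the comparator $\mathbf u'/(2B\Lambda)$ gives
$$\frac{\gamma M}2-2|S_{\rm out}|\le2B\Lambda\cdot\mathrm{Reg}\le O\big(B\Lambda L(b_1+\sqrt{b_1M})\big),$$
where $L$ and $b_1$ are computed for the new dimension. By Young's inequality,
$$M\le\frac{8|S_{\rm out}|}\gamma+O\Big(\frac{B^2\Lambda^2L^2b_1}{\gamma^2}\Big),$$
which is the claimed bound.

For $p=2$, skip the splitting and use only $f'_0(\mathbf x)=\mathbf x$, with $J=\Lambda=1$. The new dimension is then $N$, which does not depend on $d$. ∎

## F Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* We apply the standard group privacy argument to a set shattered with margin. Let $k$ be the largest power of two with $k\le\gamma^{-\kappa}$, and work in the first $k$ coordinates. We choose points $\mathbf z_1,\dots,\mathbf z_k$ on which every labeling $\mathbf y\in\{\pm1\}^k$ has margin at least $\gamma$.

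- If $p\le2$, take $\mathbf z_i=\mathbf e_i$ and $\mathbf u=k^{-1/q}\mathbf y$.
- If $p>2$, let $H$ be a $k\times k$ Hadamard matrix with rows $H_i$. Take $\mathbf z_i=k^{-1/p}H_i$ and $\mathbf u=k^{1/p-3/2}H^\top\mathbf y$. Then $\|\mathbf u\|_q\le k^{1/q-1/2}\|\mathbf u\|_2=1$ and $\langle\mathbf u,\mathbf z_i\rangle=y_i/\sqrt k$.

Let $n=\lfloor1/\varepsilon\rfloor$ and draw $\mathbf y$ uniformly. The stream presents each example $(\mathbf z_i,y_i)$ for $n$ consecutive rounds. Truncate it, or repeat its last example, to reach length $T$.

Fix a round $t\le\min\{T,kn\}$ in block $i$. Let $a$ and $a'$ be the probabilities of a mistake in this round under $\mathbf y$ and under $\mathbf y$ with $y_i$ flipped. The hypothesis $h_t$ depends only on earlier records, and fewer than $n$ of them differ. Group privacy, applied to the event $y_ih_t(\mathbf z_i)<0$, gives
$$1-a'\le e^{n\varepsilon}a+ne^{n\varepsilon}\delta\le e\,a+\tfrac12 .$$
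So $a+a'\ge1/(2e)$. Averaged over $\mathbf y$, the expected number of mistakes is at least $\min\{T,kn\}/(4e)$, and some fixed $\mathbf y$ attains this. Finally, $kn\ge\gamma^{-\kappa}/(4\varepsilon)$. ∎

*Proof of Corollary 4.4.* Take $\phi_t=-\ell_t'$, using the right derivative. By convexity, the regret in the losses is at most $\mathrm{Reg}$. Theorem 6.4 with $G\le T$ gives the upper bound.

For the lower bound, apply Theorem 4.3 with $p=\infty$ and $\gamma=(\varepsilon T)^{-1/2}$, using the losses $\ell_t(a)=(\gamma-y_ta)_+$. The separator has zero loss, and each mistake costs the learner at least $\gamma$. The expected regret is therefore $\Omega(\gamma T)=\Omega(\sqrt{T/\varepsilon})$. ∎
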